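# Sharp Thresholds for Relative Gradient Error in Min-Max and Minimization Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasi-strong monotonicity and quasi-strong convexity let first-order methods converge linearly on nonconvex problems. In practice, these methods often see gradients that are correct only up to a relative error $\alpha$. For min-max problems with condition number $\kappa$, the extragradient method is known to tolerate errors of order $\kappa^{-1/2}$ and no more. This leaves open whether a different method can tolerate more. We show that none can. Once $\alpha$ exceeds a constant times $\kappa^{-1/2}$, every randomized algorithm needs $\exp(\Omega(\sqrt d))$ queries to halve the distance to the solution of a quasi-strongly monotone min-max problem in dimension $d$. For quasi-strongly convex minimization, we determine the dimension-free complexity at every error level. It is of order $(\sqrt\kappa+\kappa\alpha^2/(1-\alpha^2))\log(1/\epsilon)$, so the accelerated rate survives exactly up to $\alpha$ of order $\kappa^{-1/4}$.

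## 1. Introduction

First-order methods are the standard way to train models and to solve the min-max problems of adversarial learning. The gradients they receive are often subsampled, quantized, or computed by an inner solver. A common model bounds the resulting error by a fraction $\alpha$ of the true gradient norm [1]. This is also the condition that adaptive sampling rules try to enforce as they enlarge the sample during training [2].

Training objectives are rarely convex or convex-concave. Many analyses therefore compare each point only with the solution. The resulting assumptions are quasi-strong convexity for minimization [3, 4] and quasi-strong monotonicity for games [5]. With exact gradients, they give essentially the same rates as strong convexity and strong monotonicity.

Vasin et al. [6] proved that the extragradient method keeps its rate on quasi-strongly monotone problems when $\alpha\lesssim\kappa^{-1/2}$, and that this order is the limit for that method. A limit for one method does not tell us how accurate the gradients must be. An algorithm with more memory, random queries, or a larger budget might succeed at a much higher error level.

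We settle this question for both problem classes. For min-max problems, $\kappa^{-1/2}$ is the threshold for all algorithms, and crossing it makes the problem intractable (Theorem 1). For minimization, the cost grows gradually with $\alpha$, and we give matching upper and lower bounds (Theorem 2).

**Related work.** For strongly convex minimization, the accelerated rate was established for $\alpha\lesssim\kappa^{-3/4}$ in [7] and for $\alpha\lesssim\kappa^{-1/2}$ in [8, 6]. Whether relative error obstructs acceleration is discussed in [9]. Vasin and Gasnikov [10] show that linear-span methods slow down on quadratics once $\alpha\gtrsim1/\log\kappa$. Our lower bounds concern the larger classes above and allow arbitrary randomized algorithms.

The proofs are self-contained, but they adapt several known devices. Hiding a fixed point at the end of a long path is due to Hirsch, Papadimitriou and Vavasis [11], and Rubinstein [12] gave a Euclidean version. Hardness of min-max optimization was shown for coupled constraints in [13] and for product constraints in [14, 15]. From [14, 15] we take a gate made of several copies of a hard problem, each with a different quadratic weight. A sharp threshold requires an unconstrained version whose accuracy, smoothness and size are absolute constants in the Euclidean norm, and we construct one. For minimization, we use a chain function of the type in [16] and random rotations as in [17]. Our upper bound is a short adaptation of continuized acceleration [18, 19].

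## 2. Min-Max and Minimization Problems

Let $f:\mathbb R^d\to\mathbb R$ be differentiable. In a minimization problem we seek a minimizer $z^*$, and write $f^*=f(z^*)$. In a min-max problem the variable is split as $z=(x,y)$, with $x$ minimizing and $y$ maximizing. We then seek a zero $z^*$ of
$$F(z)=\big(\nabla_xf(z),\,-\nabla_yf(z)\big).$$
Norms are Euclidean unless marked otherwise. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### 2.1. Inexact Gradients

**Definition 1 (Relative error oracle).** For $\alpha\in[0,1)$, an $\alpha$-oracle for $f$ is a map $g:\mathbb R^d\to\mathbb R^d$ such that
$$\|g(z)-\nabla f(z)\|\le\alpha\|\nabla f(z)\|\qquad\text{for all }z.\tag{1}$$

Changing the sign of the $y$ block turns $g$ into an estimate of $F$ with the same relative error. An algorithm knows $\alpha$, the split of the variables, and the constants of the problem class. It queries $g$ at arbitrary points, chosen adaptively and possibly at random, and returns a point $\hat z$. Progress is measured relative to the origin.

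## 3. Optimization under Relative Error

Fix $0<\mu\le L$ and let $\kappa=L/\mu$. We use the following assumptions.

**AS1.** The gradient of $f$ is $L$-Lipschitz.

**AS2 (Quasi-strong monotonicity).** For all $z$, $\;\langle F(z),z-z^*\rangle\ge\mu\|z-z^*\|^2$.

**AS3 (Quasi-strong convexity).** For all $z$, $\;\langle\nabla f(z),z-z^*\rangle\ge f(z)-f^*+\frac\mu2\|z-z^*\|^2$.

**Theorem 1.** *Consider min-max problems satisfying AS1 and AS2. There are absolute constants $c,C,d_0>0$ for which the following hold.*

*(i) If $\alpha\le1/(8\sqrt\kappa)$, the extragradient method reaches $\|\hat z-z^*\|^2\le\epsilon\|z^*\|^2$ within $2\lceil8\kappa\log(1/\epsilon)\rceil$ queries.*

*(ii) If $C/\sqrt\kappa\le\alpha<1$ and $d\ge d_0$, then for every randomized algorithm making at most $\exp(c\sqrt d)$ queries, there are a problem on $\mathbb R^d$ and an $\alpha$-oracle for which*
$$\mathbb P\Big(\|\hat z-z^*\|>\tfrac12\|z^*\|\Big)\ge0.9 .$$

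Part (i) is the result of [6], with explicit constants. Part (ii) is the main result of this paper. It also covers general quasi-strongly monotone equations, since min-max operators are a special case. Changing $\alpha$ by a constant factor thus takes the problem from $O(\kappa)$ queries to more than any polynomial in $\kappa$ and $d$.

### 3.1. Algorithm Construction

Minimization behaves differently because a large gradient guarantees a large decrease of $f$. That decrease can pay for the error that the same gradient introduces into the momentum. Algorithm 1 is the continuized method of [18], slowed down so that this payment always suffices. Its rate parameter is
$$\gamma=\Big(3\sqrt\kappa+\frac{4\kappa\alpha^2}{1-\alpha^2}\Big)^{-1}.\tag{2}$$

> **Algorithm 1: Acceleration under relative error**
>
> 1. Initialize $z=w=0$.
> 2. **For** $k=1,\dots,N$:
>    - Draw $t\sim\mathrm{Exp}(1)$ and set $\lambda=(1-e^{-2\gamma t})/2$.
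>    - Mix: $(z,w)\leftarrow\big(z+\lambda(w-z),\;w+\lambda(z-w)\big)$.
>    - Query $g=g(z)$.
>    - Step: $(z,w)\leftarrow\big(z-g/(2L),\;w-\gamma g/\mu\big)$.
> 3. **Return** $z$.

### 3.2. Algorithm Convergence and Optimality

Let $N(\kappa,\alpha,\epsilon)$ be the least number of queries with which, in every dimension, some randomized algorithm guarantees
$$\mathbb E[f(\hat z)-f^*]\le\epsilon\,(f(0)-f^*)$$
for every $f$ satisfying AS1 and AS3 and every $\alpha$-oracle.

**Theorem 2.** *There are absolute constants $\kappa_0,\epsilon_0>0$ such that, for all $\kappa\ge\kappa_0$, $\alpha\in(0,1)$ and $\epsilon\in(0,\epsilon_0]$,*
$$N(\kappa,\alpha,\epsilon)=\Theta\bigg(\Big(\sqrt\kappa+\frac{\kappa\alpha^2}{1-\alpha^2}\Big)\log\frac1\epsilon\bigg),$$
*with absolute implied constants. Algorithm 1 attains the upper bound. The lower bound holds even if every query also returns the exact value of $f$.*

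The accelerated rate is therefore attainable if and only if $\alpha=O(\kappa^{-1/4})$. At any fixed $\alpha>0$, no algorithm improves on the linear dependence on $\kappa$.

## 4. Hard Instances

Both lower bounds put the solution in a random direction. The gradient has a small component pointing that way, which is what makes AS2 or AS3 hold. We then add a second function, called a mask, whose stationary points are hard to find. While the gradient of the mask is large, (1) allows the oracle to delete the component that points to the solution.

In minimization, descent eventually exhausts a bounded mask. Counting the steps gives the second term of Theorem 2. Repeating the construction at geometrically shrinking scales gives the factor $\log(1/\epsilon)$.

In a min-max problem, a mask can last exponentially long. Appendix A builds a bounded smooth perturbation of $\frac12(\|x\|^2-\|y\|^2)$ whose total gradient, with high probability, has at least constant norm at each of the first $\exp(c\sqrt d)$ queries. With $L$ of constant order, AS2 holds once the solution is at distance $R\asymp\mu^{-1/2}$. The component to be deleted then has size $\mu R\asymp\kappa^{-1/2}$, which is the threshold.

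## 5. Conclusion

We determined, up to absolute constants, how much relative gradient error first-order algorithms can tolerate under two standard relaxations of convexity. Quasi-strongly monotone min-max problems become intractable at order $\kappa^{-1/2}$. Quasi-strongly convex minimization loses the accelerated rate at order $\kappa^{-1/4}$, but stays tractable for every $\alpha<1$. The masks are nonconvex, so these thresholds make no claim about the smaller classes of strongly convex or strongly monotone problems.

## A. Proof of Theorem 1

Throughout the appendices, $\theta:\mathbb R\to[0,1]$ is a fixed nonincreasing $C^\infty$ function that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Sections A.1 to A.4 prove part (ii), and Section A.5 proves part (i).

### A.1. A smooth map with a hidden fixed point

Let $e_0,\dots,e_N$ be the standard basis of $\mathbb R^{N+1}$. Define a smooth path by $\pi(s)=e_0$ for $s\le0$, by $\pi(s)=e_N$ for $s\ge N$, and by
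$$\pi(s)=\theta(1+s-i)\,e_i+\big(1-\theta(1+s-i)\big)e_{i+1},\qquad s\in[i,i+1],\quad 0\le i<N.$$
For $w\in\mathbb R^{N+1}$, set
$$u_i=\big(1-\theta(w_i-1)\big)\prod_{j\ge i+2}\theta(w_j),\qquad r=\sum_iu_i,\qquad s=\frac1r\sum_ii\,u_i,$$
$$\Gamma(w)=4e_0+8\big(1-\theta(8r)\big)\,\pi\big(s+2-4\theta(4r)\big).$$
The second term is taken to be zero for $r\le1/8$, so $\Gamma$ is $C^\infty$. Its entries are nonnegative and sum to at most $12$.

If $u_i>0$, then $w_i>2$ and $w_j<2$ for all $j\ge i+2$. Hence any two indices with positive $u$ are adjacent, and $u_i>0$ implies $|s-i|\le1$. The definition also gives the following property.

**(Locality)** $\Gamma(w)$ does not change when coordinates that are at most $1$ are replaced by $0$. If $w_j\le1$ for all $j\ge k$, then $\Gamma_i(w)=0$ for all $i\ge k+2$.

**Lemma 1.** *If $\|w-\Gamma(w)\|_\infty\le1$, then $w_N\ge3$.*

*Proof.* Suppose first that $r<1/4$, so that the argument of $\pi$ is $s-2$. If $u_i>0$ for some $i\ge1$, then $s-2\le i-1$. This gives $\Gamma_i(w)=0$ and $w_i\le1$, contradicting $w_i>2$. So only $u_0$ can be positive, and $\Gamma(w)=te_0$ for some $t\ge4$. Then $w_0\ge3$ and all other coordinates are at most $1$. This gives $u_0=1$, contradicting $r<1/4$.

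Therefore $r\ge1/4$, and $\Gamma(w)=4e_0+8\pi(s')$ with $s'=s+2-4\theta(4r)$. Choose $j$ with $\pi_j(s')\ge1/2$. Then $w_j\ge3$, and $w_l\le1$ for $l\ge j+2$, so $u_j=1$. It follows that $r\ge1$ and $s'=s+2\ge j+1$. This is compatible with $\pi_j(s')\ge1/2$ only if $j=N$. ∎

Let $v_0,\dots,v_N\in\{\pm m^{-1/2}\}^m$ satisfy
$$|\langle v_i,v_j\rangle|\le10^{-4}\qquad\text{for }i\ne j.\tag{3}$$
Define $T:\mathbb R^m\to\mathbb R^m$ by
$$T(\xi)=\theta(\|\xi\|/13)\sum_i\Gamma_i\big(\langle v_0,\xi\rangle,\dots,\langle v_N,\xi\rangle\big)\,v_i,\tag{4}$$
and write $\tau_a(\xi)=\sqrt m\,T(\xi)_a$ for $a=1,\dots,m$.

**Lemma 2.** *The following hold with constants independent of $m$ and $N$.*

*(a) $\|T\|\le12$, $T$ vanishes for $\|\xi\|\ge26$, and its first two derivatives have operator norm at most $C$.*

*(b) For $\|\xi\|<13$, we have $|\tau_a|\le12$, $\|\nabla\tau_a\|_\infty\le C/\sqrt m$ and $\|\nabla^2\tau_a\|\le C$.*

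*(c) If $\|\xi-T(\xi)\|\le3/4$, then $\langle v_N,\xi\rangle\ge3$.*

*Proof.* Let $\|\xi\|\le27$, and suppose that $k$ of the correlations $\langle v_j,\xi\rangle$ are at least $1/2$. Summing these $v_j$ and using (3) gives $k^2/4\le27^2(k+10^{-4}k^2)$. Hence $k\le5000$.

By locality, the coefficients $\Gamma_i$ in (4) depend near $\xi$ only on these $k$ correlations. If $r<1/8$, they are locally constant. Otherwise choose $i$ with $u_i>0$, so that locally $s=i+(u_{i+1}-u_{i-1})/r$. The first two derivatives of $r$ and $s$ in the $k$ correlations are then bounded, and locally at most four coefficients $\Gamma_i$ are nonzero.

The sum in (4) is thus locally a sum of at most four terms. Each is a vector $v_i$ times a function, with bounded first and second derivatives, of boundedly many correlations. Since the entries of every $v_j$ are $\pm m^{-1/2}$, claims (a) and (b) follow.

In (c) we have $\|\xi\|<13$, so the cutoff in (4) equals one. The vector $w$ of correlations satisfies $|w_j-\Gamma_j(w)|\le3/4+12\cdot10^{-4}\le1$ for all $j$. Lemma 1 applies. ∎

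### A.2. The mask

We now build a scalar function whose small gradients encode approximate fixed points of $T$. There are $96m$ gates $q=(a,\ell)$, with $1\le a\le m$ and $1\le\ell\le96$. Gate $q$ has variables $\xi_{qk},\eta_{qk}\in\mathbb R^m$ for $k=-n,\dots,n$. The absolute constant $n$ is chosen in Lemma 3.

Let $\psi(\eta)=\theta(\|\eta\|)\eta$, and define
$$E_q=\sum_k\|\eta_{qk}\|^2,\qquad o_q=1-\theta(8E_q),\qquad H_q=\sum_k\langle T(\xi_{qk}),\psi(\eta_{qk})\rangle .$$
The outputs $o_q$ encode a vector $\omega\in\mathbb R^m$, which in turn sets the inputs $\sigma_q$:
$$\omega_a=\frac1{\sqrt m}\Big(-12+\frac14\sum_\ell o_{(a,\ell)}\Big),\qquad \sigma_{(a,\ell)}=1-\theta\big(4\tau_a(\omega)+50-\ell\big).$$
Note that $\|\omega\|\le12$. Finally, set
$$\Phi=\sum_{q,k}\langle\xi_{qk}+k\eta_{qk},\,\eta_{qk}\rangle-\sum_q\sigma_qH_q.\tag{5}$$
The *probes* of a point are the vector $\omega$ and those $\xi_{qk}$ with norm at most $26$. They do not depend on $v_0,\dots,v_N$.

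**Lemma 3.** *There are absolute constants $n$ and $\delta>0$ such that $\|\nabla\Phi\|^2>\delta m$ at every point whose probes $\zeta$ all satisfy $\langle v_N,\zeta\rangle<3$.*

*Proof.* In this proof, $C$ does not depend on $n$. Put $\delta=\min(1/n,10^{-5})$, and suppose that $\|\nabla\Phi\|^2\le\delta m$ at such a point. Call a gate *good* if the gradient in its variables has norm at most $1/4$. At most $16\delta m$ gates are not good.

Regard the inputs as functions of the numbers $E_q$, and let $B_q=-\sum_{q'}H_{q'}\,\partial\sigma_{q'}/\partial E_q$. Lemma 2(b) gives $|\partial\sigma_{q'}/\partial E_q|\le C/m$. Differentiating (5), and dropping the subscripts $qk$, gives
$$\nabla_\xi\Phi=\eta-\sigma_q\,DT(\xi)^\top\psi(\eta),\tag{6}$$
$$\nabla_\eta\Phi=\xi+2(k+B_q)\eta-\sigma_q\,D\psi(\eta)^\top T(\xi).\tag{7}$$

*Step 1: the feedback $B_q$ is small.* Consider a good gate and a copy $k$ with $T(\xi)\neq0$. Then $\|\xi\|\le26$, and (7) gives $|k+B_q|\,\|\eta\|\le C$. Since $\|\psi(\eta)\|\le\min(2,\|\eta\|)$,
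$$|H_q|\le12\sum_{k=-n}^n\min\Big(2,\frac C{|k+B_q|}\Big)\le C\log(n+2).$$
The last bound holds for every real $B_q$, because the $j$th smallest of the numbers $|k+B_q|$ is at least $(j-1)/2$. Every other gate has $|H_q|\le24(2n+1)$. Hence, for all $q$,
$$|B_q|\le\frac Cm\sum_{q'}|H_{q'}|\le C\log(n+2)+C\delta n\le C\log(n+2).$$
Fix $n$ so that the right side is at most $n$.

*Step 2: a good gate copies an input of $0$ or $1$.* If $\sigma_q=0$, then (6) gives $E_q\le1/16$, so $o_q=0$.

If $\sigma_q=1$, Step 1 provides a copy $k$ with $|k+B_q|\le1/2$. Suppose that this copy has $\|\eta\|\le1/2$. Then $D\psi(\eta)=I$, and (7) gives $\|\xi-T(\xi)\|\le3/4$. By Lemma 2(c), $\xi$ is a probe with $\langle v_N,\xi\rangle\ge3$, which is excluded. Hence $E_q\ge1/4$ and $o_q=1$.

*Step 3: $\omega$ is an approximate fixed point.* Take a coordinate $a$ whose $96$ gates are all good, and put $t=4\tau_a(\omega)+48\in[0,96]$. The input $\sigma_{(a,\ell)}$ is $1$ for $\ell\le t$ and $0$ for $\ell\ge t+1$. By Step 2, $\sum_\ell o_{(a,\ell)}\in[\lfloor t\rfloor,\lceil t\rceil]$, so $|\sqrt m\,\omega_a-\tau_a(\omega)|\le1/4$. For the remaining coordinates, at most $16\delta m$ in number, this difference is at most $24$. Thus
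$$\|\omega-T(\omega)\|^2\le\tfrac1{16}+16\delta\cdot24^2\le\tfrac9{16}.$$
Lemma 2(c) gives $\langle v_N,\omega\rangle\ge3$, a contradiction. ∎

**Lemma 4.** *The function $G=\sum_q\sigma_qH_q$ satisfies $|G|\le Cm$, $\|\nabla G\|\le C\sqrt m$ and $\|\nabla^2G\|\le C$.*

*Proof.* Let primes denote derivatives along a unit direction whose block in gate $q$ is $h_q$. The functions $H_q$ and $o_q$ depend only on that gate and are bounded. Their first derivatives are at most $C\|h_q\|$ in absolute value, and their second derivatives at most $C\|h_q\|^2$. Hence $\|\omega'\|\le C/\sqrt m$ and $\|\omega''\|_1\le C/\sqrt m$.

Lemma 2(b) then gives $|\sigma_q'|\le C/\sqrt m$ and $|\sigma_q''|\le C/m$. The claims follow from the product rule, with $\sum_q\|h_q\|^2=1$ and $\sum_q\|h_q\|\le\sqrt{96m}$. ∎

Now put $p_{qk}=\xi_{qk}+k\eta_{qk}$, and change variables to
$$x=\frac{p+\eta}{\sqrt{2m}},\qquad y=\frac{p-\eta}{\sqrt{2m}}.$$
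The map $(\xi,\eta)\mapsto(p,\eta)$ and its inverse have norm at most $n+1$. In the new variables, $\Phi/m$ becomes
$$\Psi(x,y)=\tfrac12\big(\|x\|^2-\|y\|^2\big)+P(x,y),\qquad |P|,\ \|\nabla P\|,\ \|\nabla^2P\|\le C.\tag{8}$$
By Lemma 3, there is an absolute constant $c_0>0$ such that
$$\|\nabla\Psi(x,y)\|\ge c_0\quad\text{whenever all probes satisfy }\langle v_N,\zeta\rangle<3.\tag{9}$$

### A.3. The problem and its oracle

The mask has $O(m^2)$ variables. Choose $m=\lfloor c\sqrt d\rfloor$ so that at least $m$ of the $d$ coordinates remain. Collect the remaining coordinates in a further minimizing variable $b$. Let $e$ be a unit vector in that block with $m$ fixed coordinates equal to $\pm m^{-1/2}$. Define
$$f(x,b,y)=\tfrac12\big(\|x\|^2-\|y\|^2\big)+\chi(b)P(x,y)+\mu\|b-Re\|^2,$$
where $\chi(b)=1-\theta(4\|b-Re\|/R)$. The solution will be $z^*=(0,Re,0)$.

For $R\ge1$ and $\mu\le1/2$, (8) shows that $\|\nabla^2f\|\le L_0$ for an absolute constant $L_0$. Moreover,
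$$\langle F(z),z-z^*\rangle=\|(x,y)\|^2+2\mu\|b-Re\|^2+\chi\big(\langle\nabla_xP,x\rangle-\langle\nabla_yP,y\rangle\big)+P\,\langle\nabla\chi,b-Re\rangle .$$
The last two terms vanish when $\|b-Re\|\le R/4$. Elsewhere, (8) and Young's inequality bound their sum below by $-\frac12\|(x,y)\|^2-C_1$, with $C_1\ge1$ absolute. Taking $R=4\sqrt{C_1/\mu}$ therefore gives AS2.

Set $\mu=L_0/\kappa$. This is at most $1/2$, since $C/\sqrt\kappa<1$ and the constant $C$ of the theorem is large. Multiplying $f$ by a constant gives any other value of $L$.

Call a point *masked* if $\|b-Re\|>R/2$ and all its probes satisfy $\langle v_N,\zeta\rangle<3$. At masked points, let
$$g=\big(\nabla_x\Psi,\;2\mu b,\;\nabla_y\Psi\big),\tag{10}$$
and let $g=\nabla f$ elsewhere. At a masked point, the error has norm $2\mu R=8\sqrt{C_1L_0/\kappa}$, while $\|\nabla f\|\ge c_0$ by (9). So $g$ is an $\alpha$-oracle whenever $\alpha\ge C/\sqrt\kappa$.

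### A.4. The query bound

Let $S=\lfloor e^{c'm}\rfloor$ and $N=2S$, where $c'>0$ is a small absolute constant. Draw all signs in $v_0,\dots,v_N,e$ independently and uniformly. Fix the random seed of an algorithm that makes $S$ queries.

Consider a reference run in which query $t$ is always answered by (10), with the correlations of index $j\ge2t-2$ in (4) replaced by zero. By locality, this answer uses only the vectors $v_j$ with $j<2t$. Query $t$ of the reference run is therefore independent of all $v_j$ with $j\ge2t-2$. The whole run, including its output, is independent of $e$.

Hoeffding's inequality bounds the probabilities of three bad events.

- Condition (3) fails with probability at most $(N+1)^2e^{-10^{-8}m/2}$.
- Some probe $\zeta$ of some query $t$ has $\langle v_j,\zeta\rangle\ge1$ for some $j\ge2t-2$. This has probability at most $CmS(N+1)e^{-m/1352}$, since each query has at most $Cm$ probes, all of norm at most $26$.
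- Some query, or the output, has $\|b-Re\|\le R/2$. This requires $b\ne0$ and $\langle b,e\rangle\ge\|b\|/2$, so it has probability at most $(S+1)e^{-m/8}$.

For small $c'$ and large $m$, these sum to at most $0.1$. Outside the bad events, every query is masked, and locality shows that the reference answers equal the true answers. By induction on $t$, the two runs coincide. The output is then farther than $R/2=\|z^*\|/2$ from $z^*$.

Averaging over the seed and the signs gives one instance satisfying (3) on which the algorithm fails with probability at least $0.9$. This proves part (ii). ∎

### A.5. The extragradient bound

Let $\tilde F$ be the oracle's estimate of $F$, and let $h=1/(4L)$. One iteration computes $z'=z-h\tilde F(z)$ and $z^+=z-h\tilde F(z')$. Put $A=\|\tilde F(z)\|$ and $Y=\|z'-z^*\|$. Expanding the square,
$$\|z^+-z^*\|^2-\|z-z^*\|^2=-2h\langle\tilde F(z'),z'-z^*\rangle+h^2\|\tilde F(z')-\tilde F(z)\|^2-h^2A^2 .$$
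Since $\alpha\le1/8$, we have $\|F(z)\|\le8A/7$, $\|F(z')\|\le1.4A$ and $\|\tilde F(z')-\tilde F(z)\|^2\le A^2/3$. By AS2 and Young's inequality, the first term on the right is at most
$$-h\mu Y^2+2h\alpha^2A^2/\mu\le-h\mu Y^2+h^2A^2/8 .$$
The whole right side is thus at most $-h\mu Y^2-h^2A^2/2$. Since $\|z-z^*\|^2\le2Y^2+2h^2A^2$ and $h\mu\le1/4$, each iteration multiplies the squared distance by at most $1-1/(8\kappa)$. ∎

## B. Proof of Theorem 2

Along a ray from $z^*$, AS3 says that $(f-f^*)/r$ has derivative at least $\mu/2$ in the distance $r$. Hence
$$f(z)-f^*\ge\tfrac\mu2\|z-z^*\|^2,\qquad\|\nabla f(z)\|\ge\mu\|z-z^*\|.\tag{11}$$

### B.1. The upper bound

Let $V=f(z)-f^*+\frac\mu2\|w-z^*\|^2$. The mixing step runs the flow $\dot z=\gamma(w-z)$, $\dot w=\gamma(z-w)$ for time $t$. Write $V(t)$ for the value along this flow, and $V^+(t)$ for the value after a gradient step taken at time $t$.

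Put $u=\nabla f(z)$. Condition (1) gives $2\langle u,g\rangle\ge\|g\|^2+(1-\alpha^2)\|u\|^2$. With AS1, this yields
$$f\Big(z-\frac g{2L}\Big)\le f(z)-\frac{\|g\|^2}{8L}-\frac{(1-\alpha^2)\|u\|^2}{4L}.\tag{12}$$
Let $W=\|w-z^*\|$. Along the flow,
$$V'\le\gamma\langle u,w-z\rangle+\tfrac{\gamma\mu}2\big(\|z-z^*\|^2-W^2\big).$$
The step changes $\frac\mu2W^2$ by $-\gamma\langle g,w-z^*\rangle+\gamma^2\|g\|^2/(2\mu)$. Adding these and using AS3,
$$V'+V^+-V\le-\gamma(f(z)-f^*)-\tfrac{\gamma\mu}2W^2+\gamma\alpha\|u\|W+\Big(\frac{\gamma^2}{2\mu}-\frac1{8L}\Big)\|g\|^2-\frac{1-\alpha^2}{4L}\|u\|^2.$$
We have $\gamma\alpha\|u\|W\le\frac{\gamma\mu}4W^2+\frac{\gamma\alpha^2}\mu\|u\|^2$. By (2), $\gamma^2/\mu\le1/(8L)$ and $\gamma\alpha^2/\mu\le(1-\alpha^2)/(4L)$. Therefore $V'+V^+-V\le-\frac\gamma2V$.

After the step, the second term of $V$ is at most $\mu W^2+\gamma^2\|g\|^2/\mu$. So (12) also gives $V^+\le2V$, and we obtain
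$$(1+\gamma/4)\,V^+(t)\le V(t)-V'(t).$$
Integrating against $e^{-t}dt$ gives $(1+\gamma/4)\,\mathbb EV^+\le V(0)$. By (11), the initial value of $V$ is at most $2(f(0)-f^*)$. After $N$ queries, the expected gap is at most $2(1+\gamma/4)^{-N}(f(0)-f^*)$, which proves the upper bound. ∎

### B.2. From chains to randomized algorithms

From now on $\mu=1$ and $L=\kappa\ge2$. Let $\Pi_t$ be the projection onto the span $V_t$ of the first $t$ coordinates of $\mathbb R^D$.

**Lemma 5.** *Let $f_0:\mathbb R^D\to\mathbb R$ satisfy AS1 and AS3 with minimizer $w^*$, and let $\rho=\|(I-\Pi_S)w^*\|>0$. Suppose that, for some $\alpha'<\alpha$,*
$$\|(I-\Pi_{t+1})\nabla f_0(w)\|\le\alpha'\|\nabla f_0(w)\|\qquad\text{for all }0\le t<S,\ w\in V_t.\tag{13}$$
*Then, in a sufficiently large dimension, every randomized algorithm with $S$ queries has expected gap at least $\rho^2/16$ for some function in the class and some $\alpha$-oracle. That function has the same initial gap as $f_0$. The conclusion holds even with exact function values.*

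*Proof.* Let $P(w)=f_0(w)-\|w\|^2$, and let $U$ be a uniformly random $d\times D$ matrix with orthonormal columns. Set $f(z)=\|z\|^2+P(U^\top z)$. This is the direct sum of $f_0$ and a squared norm, so it lies in the class, with $z^*=Uw^*$. The oracle returns $2z+U\Pi_k\nabla P(U^\top z)$ for the least $k$ that satisfies (1). The choice $k=D$ always does.

*Points with small tails.* For $1\le t\le S+1$ and a small $\delta>0$, consider a point $z$ with
$$\|(I-\Pi_{t-1})U^\top z\|\le\delta\|z\|.\tag{14}$$
Then $\|z-z^*\|\ge\rho/2$. Otherwise $\|z\|\le2\|w^*\|$ while the left side of (14) exceeds $\rho/2$, which is impossible for small $\delta$. By (11), it follows that $\|z\|\le(1+2\|w^*\|/\rho)\|\nabla f(z)\|$.

For $t\le S$, apply (13) at $\Pi_{t-1}U^\top z$. Smoothness gives
$$\|(I-\Pi_t)\nabla P(U^\top z)\|\le\alpha'\|\nabla f(z)\|+(2\kappa+2)\delta\|z\|\le\alpha\|\nabla f(z)\|,$$
for a small $\delta$ that does not depend on $d$. So the oracle uses some $k\le t$. Its answer and the value $f(z)$ can then be computed from $z$, $U^\top z$ and the first $t$ columns of $U$.

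*All queries have small tails.* Consider a game in which the reply to the $t$th query $z_t$ consists of $U^\top z_t$ and the $t$th column of $U$. This game can simulate the algorithm as long as (14) holds. Let $z_{S+1}$ be the output.

Let $\mathcal W$ be the span of the queries and revealed columns so far. Let $Y$ be the sum of the squared projections of the unrevealed columns onto $\mathcal W$. Equivalently, $Y$ is $\|\Pi_{\mathcal W}U\|_F^2$ minus the number of revealed columns. Revealing a column adds at most one dimension to $\mathcal W$, so it does not increase $Y$.

A query adds at most one unit direction $\zeta\perp\mathcal W$, and increases $Y$ by $\|U^\top\zeta\|^2$. Given the past, the law of $U$ is invariant under rotations that fix $\mathcal W$ pointwise. The expected increase is therefore at most $D/(d-2S)$. For large $d$, Markov's inequality shows that $Y\le\delta^2$ throughout, with probability at least $1/2$.

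On this event (14) holds for every $z_t$, because $z_t$ lies in $\mathcal W$ once it is added. The output is then at distance at least $\rho/2$ from $z^*$, so its gap is at least $\rho^2/8$. Averaging over $U$ completes the proof. ∎

### B.3. The term $\sqrt\kappa$

We use a version of the classical quadratic chain [20]. Let $\beta=(\kappa-1)/4$, and let $q\in(0,1)$ solve $\beta(1-q)^2=q$. Define $A$ by
$$w^\top Aw=\|w\|^2+\beta\sum_{i<D}(w_i-w_{i+1})^2+\beta(1-q)w_D^2 .$$
Set $w_i^*=q^i$ and $f_0(w)=\frac12(w-w^*)^\top A(w-w^*)$. Then $I\preceq A\preceq\kappa I$. The matrix $A$ is tridiagonal and $Aw^*\in V_1$, so (13) holds with $\alpha'=0$.

For large $D$, we have $f_0(0)\le2\|w^*\|^2$ and $\rho^2\ge q^{2S}\|w^*\|^2/2$. By Lemma 5, success requires $q^{2S}\le64\epsilon$. Since $1-q\le\beta^{-1/2}$, this gives $S\ge c\sqrt\kappa\log(1/\epsilon)$.

### B.4. The term $\kappa\alpha^2/(1-\alpha^2)$

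**The chain.** Let $\phi(t)=1-\theta(2t)$. Let $\varphi:\mathbb R\to[0,1]$ be smooth and nondecreasing, with $\varphi'=0$ outside $[-2,2]$ and $\varphi'\ge1/4$ on $[-1,1]$. For $y\in\mathbb R^n$, with the convention $y_0=1$, set
$$h(y)=\sum_{i=1}^n\big[\phi(-y_{i-1})\varphi(-y_i)-\phi(y_{i-1})\varphi(y_i)\big].$$
Every term of $\partial_ih$ is bounded and nonpositive, and vanishes for $|y_i|\ge2$. The Hessian is tridiagonal with bounded entries. This gives three properties.

- **(H1)** $|h|\le n$, $\;\|\nabla h\|\le C\sqrt n$, $\;|\langle\nabla h(y),y\rangle|\le Cn$, and $\|\nabla^2h\|\le C$.
- **(H2)** If $y_i=0$ for all $i>s$, then $\partial_ih(y)=0$ for all $i>s+1$.
- **(H3)** If $j$ is the first index with $|y_j|<1$, then $|\partial_jh(y)|\ge1/4$.

**The function.** There are $K$ stages. Stage $k$ owns a block $y^k\in\mathbb R^n$ followed by one more coordinate, with basis vector $e_k$. Order the coordinates stage by stage, so that $D=K(n+1)$, and let $S=D-1$.

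We will choose a large absolute constant $M$, then a small absolute constant $\nu$, and then $\Lambda=c\kappa$. Put
$$R_k=(32M)^{1-k},\qquad a_k=\sum_{j\le k}R_je_j,\qquad s_k=R_k\sqrt{\nu/(n\Lambda)},$$
with $a_0=0$ and $w^*=a_K$. Define
$$\theta_k(w)=\theta\Big(\frac{\|w-a_{k-1}\|}{MR_k}\Big),\qquad\chi_k(w)=\theta\Big(\frac{\|w-a_{k-1}\|}{2MR_k}\Big)\Big(1-\theta\Big(\frac{4\|w-a_k\|}{R_k}\Big)\Big),$$
$$\ell_k(w)=\|w-a_k\|^2-\|w-a_{k-1}\|^2=R_k^2-2R_k\langle e_k,w\rangle,\qquad m_k(w)=\Lambda s_k^2\,\chi_k(w)\,h(y^k/s_k),$$
$$f_0(w)=\|w\|^2+\sum_{k=1}^K\big(\theta_k\ell_k+m_k\big).$$

Stage $k$ is supported in the closed ball $\mathcal B_k$ of radius $4MR_k$ about $a_{k-1}$. These balls are nested. The ball $\mathcal B_{k+1}$ has radius $R_k/8$, so $\theta_k=1$ and $\chi_k=0$ on a neighborhood of it. Near any point of $\mathcal B_k\setminus\mathcal B_{k+1}$, the sum therefore telescopes to
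$$f_0=\|w-a_k\|^2-(1-\theta_k)\ell_k+m_k.\tag{15}$$
Here $\mathcal B_{K+1}=\emptyset$, and the formula for $k=1$ also holds outside $\mathcal B_1$.

**AS3 holds.** Let $r=\|w-w^*\|$, and write $[E]=|E(w)|+|\langle\nabla E(w),w-w^*\rangle|$ for a function $E$. It suffices to show that $[f_0-r^2]\le r^2/2$. This gives $f_0\ge0=f_0(w^*)$ and $\langle\nabla f_0,w-w^*\rangle-f_0\ge r^2/2$. We bound the three terms in (15).

- Outside $\mathcal B_{k+1}$ we have $\|w^*-a_k\|\le r/M$. For $k<K$ this follows from $\|w^*-a_k\|\le2R_{k+1}$, and for $k=K$ it is trivial. Hence $\big[\|w-a_k\|^2-r^2\big]\le Cr^2/M$.
- The second term contributes only where $\|w-a_{k-1}\|\ge MR_k$. There $R_k\le2r/M$, $|\ell_k|\le Cr^2/M$ and $r\|\nabla\theta_k\|\le C$. Since $\|\nabla\ell_k\|=2R_k$, we get $[(1-\theta_k)\ell_k]\le Cr^2/M$.
- The third term contributes only where $R_k/8\le r\le5MR_k$. The block $y^k$ of $w^*$ is zero and $\Lambda s_k^2n=\nu R_k^2$. So (H1) gives $[m_k]\le CM\nu R_k^2\le CM\nu r^2$.

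Choosing $M$ large and then $\nu$ small proves the claim. It also gives $f_0(0)\le\frac32\|w^*\|^2\le2$.

**AS1 holds.** The first two terms of (15) have Hessians of norm at most $C$. By (H1), the Hessian of $m_k$ has norm at most $C(\Lambda+\sqrt{\nu\Lambda}+\nu)$. So $\|\nabla^2f_0\|\le\kappa$ for $\Lambda=c\kappa$, with $c$ small and $\kappa\ge\kappa_0$.

**Condition (13) holds.** Let $w\in V_t$ with $t<S$, and let $k$ be the first stage with $e_k\notin V_t$. Then $\|w-a_k\|\ge R_k$. Near $w$, all later stages vanish and the second factor of $\chi_k$ equals one.

The points $w,a_0,\dots,a_{k-1}$ lie in $V_t$. Hence so do the gradients of $\|w\|^2$, of all earlier stages, and of $\theta_k$ and $\chi_k$. By (H2), the chain of stage $k$ contributes a vector in $V_{t+1}$. The only possible component of $\nabla f_0(w)$ outside $V_{t+1}$ is therefore $-2R_k\theta_k(w)e_k$.

We may assume that $\theta_k(w)>0$ and $e_k\notin V_{t+1}$. Then (15) applies, $\chi_k=1$ near $w$, and $y^k_n=0$. Let $j$ be the first index with $|y_j^k|<s_k$. By (H3), the derivative of $m_k$ in this coordinate has size at least $\Lambda s_k/4$. The other terms of (15) contribute at most $C|y_j^k|\le Cs_k$. For large $\kappa_0$, this coordinate of $\nabla f_0(w)$ has size at least $\Lambda s_k/8$.

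The ratio of the component outside $V_{t+1}$ to this coordinate is thus at most
$$\lambda=\frac{16R_k}{\Lambda s_k}=16\sqrt{\frac n{\nu\Lambda}}.$$
The two components are orthogonal, so (13) holds with $\alpha'=\lambda/\sqrt{1+\lambda^2}$. Choose
$$n=\Big\lfloor\frac{\nu\Lambda}{1024}\cdot\frac{\alpha^2}{1-\alpha^2}\Big\rfloor .$$
Then $\lambda\le\alpha/(2\sqrt{1-\alpha^2})$, which gives $\alpha'<\alpha$. If this choice gives $n=0$, then $\kappa\alpha^2/(1-\alpha^2)\le C$, and Section B.3 already proves the lower bound.

**The query count.** Lemma 5 applies with $\rho=R_K$. Any algorithm with $K(n+1)-1$ queries therefore has expected relative gap at least $(32M)^{2-2K}/32$ on some instance. For $\epsilon\le\epsilon_0$, this exceeds $\epsilon$ for some integer $K\ge c\log(1/\epsilon)$. Hence
$$N(\kappa,\alpha,\epsilon)\ge K(n+1)\ge c\,\frac{\kappa\alpha^2}{1-\alpha^2}\log\frac1\epsilon .$$
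Together with Sections B.1 and B.3, this proves Theorem 2. ∎
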